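# WHEN NEURONS BELONG TO THEIR OWN NNGP RKHS ON BOUNDED DOMAINS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A neuron can be the cross-covariance of an inducing variable only if it lies in the reproducing kernel Hilbert space (RKHS) of the prior. A recent theorem excludes non-polynomial neurons from their own single-layer NNGP RKHS on $\mathbb R^d$, $d\ge2$. We determine how far this obstruction extends to bounded domains. For Gaussian weights and biases and a continuous non-polynomial activation of polynomial growth, one series in the Hermite coefficients decides between two behaviours. If it converges, the RKHS on any compact set contains every function that is real-analytic near that set. If it diverges, RKHS functions are determined by their values on any open set, and the obstruction holds there too. For real-analytic activations this gives an exact membership criterion on compact sets with interior. Neurons with tanh, sigmoid, Softplus or SiLU activations belong to their own NNGP RKHS on such sets, whereas non-constant GELU, erf and cosine neurons do not when $d\ge2$. For the first group, in fixed dimension, $M$ suitably chosen neurons used as inducing variables leave a residual variance of $\exp(-\Theta(M^{2/(3d)}))$. No choice of $M$ inducing variables improves on this, except for the constant in the exponent.

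## 1 INTRODUCTION

A wide single-layer network with random parameters converges to a Gaussian process, the NNGP (Neal, 1996). A sparse variational Gaussian process (SVGP) gives a link in the other direction: its mean is a finite network whenever the cross-covariances of its inducing variables are neurons (Sun et al., 2020; Dutordoir et al., 2021). It is natural to use both links at once, with the same activation in the prior and in the inducing variables.

Anonymous (2026) shows that this cannot be done on $\mathbb R^d$, $d\ge2$, unless the activation is a polynomial. The proof uses the Fourier support of a ridge function, and hence its values at arbitrarily distant inputs. Inference on a bounded set only needs the cross-covariance to equal a neuron on that set. Can the impossibility theorem be strengthened to this setting?

The answer depends on the activation, and it separates activations with very similar graphs, such as SiLU and GELU. What matters is whether RKHS functions continue uniquely from open sets. All the results below assume Gaussian weights and biases and a continuous non-polynomial activation of polynomial growth.

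- **One series decides the local behaviour of the RKHS.** Either the RKHS contains all real-analytic functions locally, or it has unique continuation. The first case occurs exactly when an explicit series $S(\sigma)$ converges (Theorem 1).
- **Local membership has an exact criterion.** For real-analytic activations and $d\ge2$, a non-constant neuron lies in its own RKHS on a compact set with interior exactly when $S(\sigma)<\infty$ (Corollary 2). Common activations fall on both sides (Proposition 3).
- **The cost is exponential in the squared weight.** For a class including tanh, sigmoid, Softplus and SiLU, a neuron with a large weight $w$, centred at a fixed interior point of a compact domain, has norm $\exp(\Theta(|w|^2))$ (Theorem 5).
- **Exact neurons are rate-optimal inducing variables.** For the same class, on a fixed compact set with interior, neurons attain the best possible decay of residual variance, up to the constant in the exponent (Theorem 6).

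## 2 Background and Related Work

### 2.1 The NNGP RKHS on a Subset

Throughout, $\sigma:\mathbb R\to\mathbb R$ is continuous and $|\sigma(t)|\le C(1+|t|)^m$ for an integer $m\ge0$. We write $\theta=(w,b)$ and $\sigma_\theta(x)=\sigma(w^\top x+b)$. Unless stated otherwise, $\pi=\pi_w\otimes\pi_b$ is a product of non-degenerate Gaussian measures on $\mathbb R^d$ and $\mathbb R$. The NNGP kernel is
$$K(x,x')=\int\sigma_\theta(x)\sigma_\theta(x')\,d\pi(\theta).$$
Its RKHS $\mathcal H$ on $\mathbb R^d$ consists of the functions
$$F(x)=\int\psi(\theta)\sigma_\theta(x)\,d\pi(\theta),\qquad \psi\in L^2(\pi),\tag{1}$$
and $\|F\|_{\mathcal H}$ is the least norm of a representing $\psi$. For $X\subset\mathbb R^d$, the RKHS $\mathcal H(X)$ of the restricted kernel consists of the restrictions of these functions, with the norm of the smallest extension (Aronszajn, 1950).

By the Loève isometry, the elements of $\mathcal H(X)$ are exactly the cross-covariances of admissible inducing variables, meaning finite-variance linear functionals of the process on $X$. Inducing variables with cross-covariances $g_1,\dots,g_M$ leave the residual variance
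$$V(x):=\operatorname{Var}(f(x)\mid u_1,\dots,u_M)=\operatorname{dist}_{\mathcal H(X)}\big(K(x,\cdot),\operatorname{span}\{g_i\}\big)^2.\tag{2}$$

### 2.2 RKHS Membership of Neurons

Our starting point is the following result.

**Global obstruction** (Anonymous, 2026, Theorem 1). *Let $d\ge2$, and let $\pi_b$ be non-degenerate Gaussian or uniform on an interval. For $w_0\ne0$ and $b_0\in\operatorname{supp}\pi_b$, the neuron $\sigma_{(w_0,b_0)}$ lies in $\mathcal H$ if and only if $\sigma$ is a polynomial.*

That paper also observes that other priors can contain smooth neurons, and proves that their typical cost grows superpolynomially with dimension. We keep the NNGP prior and fix the dimension.

On the sphere, Bach (2017) shows that a ReLU neuron lies outside the corresponding random-feature RKHS. Holzmüller & Schölpple (2026) identify the spherical RKHSs of piecewise-smooth activations. For smooth non-polynomial activations with biases, they show that the RKHS contains the polynomials and lies in every Sobolev space. That description does not distinguish SiLU from GELU. Panigrahi et al. (2020) and Murray et al. (2023) relate Hermite coefficients, including those of tanh, to spectra of neural kernels. Diagonalisation by spherical harmonics is not available on the sets we consider.

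### 2.3 Quasi-Analyticity

The closest analogues of our dichotomy concern stationary kernels. Karvonen (2021) relates the existence of bump functions in the RKHS to the decay of the spectral density. Dette & Zhigljavsky (2021) exclude polynomials through determinacy of moment problems. NNGP kernels are generally non-stationary, so these criteria do not apply to them.

Our proofs draw on several classical ideas. The positive direction combines the ridgelet reconstruction formula (Murata, 1996; Candès, 1999; Sonoda & Murata, 2017) with Ehrenpreis cut-offs (Hörmander, 1983, Section 1.4), in an iteration of Nash–Moser type. The negative direction uses Beurling's uniqueness theorem, stated in Appendix C.

## 3 Local RKHS Membership of Neurons

### 3.1 A Hermite Criterion

Let $Z\sim\gamma=\mathcal N(0,1)$, let $h_k=\mathrm{He}_k/\sqrt{k!}$, and put $c_k=\mathbb E[\sigma(Z)h_k(Z)]$. For non-polynomial $\sigma$, define
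$$\ell_n:=\min_{k\ge n}\log\frac{k\,\|\sigma\|_{L^2(\gamma)}}{|c_k|},\qquad S(\sigma):=\sum_{n\ge1}\frac{\sqrt{\ell_n}}{n^{3/2}}.\tag{3}$$
Infinitely many $c_k$ are non-zero, so $\ell_n$ is finite. It is non-decreasing and at least $\log n$.

**Theorem 1** (Local dichotomy). *Let $d\ge1$, let $\pi$ be Gaussian as in Section 2.1, and let $\sigma$ be continuous, non-polynomial and of polynomial growth.*

*(a) If $S(\sigma)<\infty$, then for every compact $X\subset\mathbb R^d$, the space $\mathcal H(X)$ contains every function that is real-analytic on a neighbourhood of $X$.*

*(b) If $S(\sigma)=\infty$, and $F\in\mathcal H$ agrees on a non-empty open set with a finite linear combination $g$ of neurons, possibly $g=0$, then $F=g$ on $\mathbb R^d$.*

The two conclusions exclude each other, since (a) supplies an RKHS function equal to zero on one ball and to one on another. The criterion does not involve $d$ or $\pi$, and it requires no regularity of the sequence $(c_k)$. For example, if $\ell_n\asymp n/(\log n)^\alpha$, then (a) holds exactly when $\alpha>2$.

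**Corollary 2** (Local single-neuron membership). *Let $d\ge2$, let $\pi$ be Gaussian, and let $\sigma$ be real-analytic and of polynomial growth. If $X$ is compact with non-empty interior and $w_0\neq0$, then*
$$\sigma_{(w_0,b_0)}\in\mathcal H(X)\iff \sigma\text{ is a polynomial or }S(\sigma)<\infty.$$

When $\sigma$ is analytic and $S(\sigma)<\infty$, every finite network with this activation, of any depth, lies in the single-layer space $\mathcal H(X)$.

The dichotomy also has a probabilistic meaning. In case (b), the kernel sections over any non-empty open set span a dense subspace of $\mathcal H$, so noiseless observation of that set determines the whole process. In case (a), observing a compact set $X$ leaves positive variance at every $x\notin X$, because some RKHS function vanishes on $X$ and equals one at $x$.

### 3.2 Standard Activations

We say that $\sigma$ is of *pole type* if both of the following hold.

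1. It extends holomorphically to a strip $|\operatorname{Im}t|<a$, where it satisfies the growth bound of Section 2.1.
2. For some $j\ge0$ and $a'>0$, the derivative $\sigma^{(j)}$ continues meromorphically to a neighbourhood of the strip $0\le\operatorname{Im}t\le a'$. It has exactly one pole in this strip, lying in the interior, and grows at most polynomially there as $|\operatorname{Re}t|\to\infty$.

This class contains tanh, sigmoid and SiLU, with $j=0$, and Softplus and arctan, with $j=1$. It is preserved by increasing affine changes of the argument.

**Proposition 3** (Classification of standard activations). *Activations of pole type have $\ell_n=O(\sqrt n)$, and hence $S(\sigma)<\infty$. The activations GELU, erf, $\cos t$ and $e^{-t^2}$ have $\ell_n\ge cn$ for large $n$, and hence $S(\sigma)=\infty$.*

In particular, replacing tanh by a rescaled erf to obtain a closed-form kernel moves the prior from one side of the dichotomy to the other.

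### 3.3 The Role of the Hypotheses

Neither analyticity nor the Gaussian bias can simply be dropped from Corollary 2.

**Proposition 4** (Two limits of the criterion). *(i) ReLU has $S(\sigma)<\infty$, but a ReLU neuron whose kink meets the interior of $X$ is not in $\mathcal H(X)$.*

*(ii) Let $d\ge2$, let $\sigma=\tanh$, and let $\pi_b$ be uniform on an interval. If $X$ contains a neighbourhood of the origin, then no neuron with $w_0\ne0$ and $b_0\in\operatorname{supp}\pi_b$ is in $\mathcal H(X)$.*

Theorem 1 and Corollary 2 are proved in Appendices A–C, and the two propositions in Appendix D.

## 4 RKHS Cost for Activations of Pole Type

The proof of Theorem 1(a) is quantitative. Write $X^\delta=\{z\in\mathbb C^d:\operatorname{dist}(z,X)<\delta\}$.

**Theorem 5** (Local RKHS cost). *Let $\sigma$ be of pole type, let $\pi$ be Gaussian, and let $X$ be compact. There is $C=C(\sigma,\pi,X)$ such that, for $0<\delta\le1$ and every bounded holomorphic $f$ on $X^\delta$ that is real at real points,*
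$$\|f\|_{\mathcal H(X)}\le e^{C/\delta^2}\sup_{X^\delta}|f|.\tag{4}$$
*Moreover,*
$$\|\sigma_\theta\|_{\mathcal H(X)}\le(1+|b|)^m e^{C(1+|w|^2)}.$$
*For each interior point $x_0$ of $X$ there is $c>0$ such that $\|\sigma_\theta\|_{\mathcal H(X)}\ge e^{c|w|^2}$ whenever $w^\top x_0+b=0$ and $|w|$ is sufficiently large.*

The lower bound shows that the power $\delta^{-2}$ in (4) cannot be reduced when $X$ has interior.

## 5 Neurons as Inducing Variables

Theorem 5 makes every neuron admissible on $X$. We next compare neurons with all other inducing variables.

**Theorem 6** (Rate-optimal neuron inducing variables). *Let $\sigma$ be of pole type, let $\pi$ be Gaussian, and let $X$ be compact with non-empty interior. There are $c,C>0$, depending on $\sigma,\pi,X$, such that the following hold for all large $M$.*

*(i) There are at most $M$ admissible inducing variables whose cross-covariances on $X$ are exactly neurons $\sigma_{\theta_i}$, and for which $\sup_XV\le\exp(-cM^{2/(3d)})$.*

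*(ii) Any $M$ admissible inducing variables have $\sup_XV\ge\exp(-CM^{2/(3d)})$.*

Consider Gaussian regression with fixed noise variance $s^2$, inputs $x_1,\dots,x_N\in X$, and outputs drawn from the model. The expected KL divergence from the optimal SVGP posterior to the exact posterior is at most $s^{-2}\sum_iV(x_i)$ (Burt et al., 2019). Thus $O((\log N)^{3d/2})$ exact neurons suffice to make it tend to zero. Theorems 5 and 6 are proved in Appendix E.

## 6 Conclusion

With Gaussian parameters and an analytic activation, the obstruction to using neurons as inducing variables for their own NNGP extends to bounded domains exactly when $S(\sigma)=\infty$. It therefore persists for GELU, erf and cosine. For tanh, sigmoid, Softplus and SiLU it disappears on every compact set, and in fixed dimension exact neurons give a sparse approximation with the optimal exponent.

Our constants depend on $d$, so these results are consistent with the high-dimensional lower bounds of Anonymous (2026). Theorem 6 is an existence statement and does not address optimisation or numerical conditioning. We also leave open which non-analytic activations with $S(\sigma)<\infty$ have locally admissible neurons.

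## REFERENCES

M. Abramowitz and I. Stegun. *Handbook of Mathematical Functions*. National Bureau of Standards, 1964.

Anonymous. The RKHS cost of neural activations for sparse variational Gaussian processes. Submission to ICLR 2027, 2026.

N. Aronszajn. Theory of reproducing kernels. *Trans. Amer. Math. Soc.*, 68:337–404, 1950.

F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 18(19):1–53, 2017.

A. Beurling. *Collected Works*, Volume I, pp. 396–403. Birkhäuser, 1989.

A. Borichev, F. Nazarov, and M. Sodin. Lower bounds for quasianalytic functions, II. The Bernstein quasianalytic functions. arXiv:math/0301217, 2003.

D. Burt, C. E. Rasmussen, and M. van der Wilk. Rates of convergence for sparse variational Gaussian process regression. *ICML*, 2019.

E. Candès. Harmonic analysis of neural networks. *Appl. Comput. Harmon. Anal.*, 6:197–218, 1999.

H. Dette and A. Zhigljavsky. Reproducing kernel Hilbert spaces, polynomials and the classical moment problems. arXiv:2101.11968, 2021.

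V. Dutordoir, J. Hensman, M. van der Wilk, C. H. Ek, Z. Ghahramani, and N. Durrande. Deep neural networks as point estimates for deep Gaussian processes. *NeurIPS*, 2021.

D. Holzmüller and M. Schölpple. Beyond ReLU: How activations affect neural kernels and random wide networks. *AISTATS*, 2026.

L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

T. Karvonen. Bumps and polynomials in RKHSs of translation-invariant kernels. arXiv:2102.10628, 2021.

N. Murata. An integral representation of functions using three-layered networks and their approximation bounds. *Neural Networks*, 9:947–956, 1996.

M. Murray, H. Jin, B. Bowman, and G. Montúfar. Characterizing the spectrum of the NTK via a power series expansion. *ICLR*, 2023.

R. Neal. *Bayesian Learning for Neural Networks*. Springer, 1996.

A. Panigrahi, A. Shetty, and N. Goyal. Effect of activation functions on the training of overparametrized neural nets. *ICLR*, 2020.

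S. Sonoda and N. Murata. Neural network with unbounded activation functions is universal approximator. *Appl. Comput. Harmon. Anal.*, 43:233–268, 2017.

S. Sun, J. Shi, and R. Grosse. Neural networks as inter-domain inducing points. *Symposium on Advances in Approximate Bayesian Inference*, 2020.

## A The Cost of a Frequency

In the appendices $\sigma$ is non-polynomial, and we normalise $\|\sigma\|_{L^2(\gamma)}=1$. We write $\varphi$ for the standard normal density, $B_R$ for the open ball of radius $R$, and $\widehat u(\xi)=\int u(x)e^{-i\xi^\top x}dx$. Unnumbered constants $c,C>0$ may change between lines.

Hermite degree $k$ oscillates at frequency about $\sqrt k$. Producing input frequency $\lambda$ from it requires weights of size $\lambda/\sqrt k$, whose Gaussian density is about $e^{-C\lambda^2/k}$. This suggests the logarithmic cost
$$\omega(\lambda):=\min_{k\ge1}\Big(\frac{\lambda^2}{k}+\log\frac k{|c_k|}\Big)=\min_{n\ge1}\Big(\frac{\lambda^2}n+\ell_n\Big).\tag{5}$$
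The function $\omega$ is non-decreasing and satisfies $\omega(A\lambda)\le A^2\omega(\lambda)$ for $A\ge1$. Since $\ell_n\ge\log n$, it also satisfies $\omega(\lambda)\ge2\log\lambda$.

**Lemma 7** (Integral form of the criterion). *Let $n(\lambda)$ be the least $n$ with $n\ell_n\ge\lambda^2$. For large $\lambda$,*
$$\lambda^2/n(\lambda)\le\omega(\lambda)\le4\lambda^2/n(\lambda).$$
*Moreover, $S(\sigma)<\infty$ if and only if $\int_1^\infty\omega(\lambda)\lambda^{-2}d\lambda<\infty$. In that case $\omega(\lambda)=o(\lambda)$.*

*Proof.* If $n\le n(\lambda)$, then $\lambda^2/n\ge\lambda^2/n(\lambda)$. If $n\ge n(\lambda)$, then $\ell_n\ge\lambda^2/n(\lambda)$. This proves the lower bound. For the upper bound, take $n=n(\lambda)-1\ge n(\lambda)/2$ in (5) and use $\ell_n<\lambda^2/n$.

Next, $1/n(\lambda)=\sum_{n\ge n(\lambda)}1/(n(n+1))$, and $n\ge n(\lambda)$ exactly when $\lambda\le\sqrt{n\ell_n}$. Hence
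$$\int_0^\infty\frac{d\lambda}{n(\lambda)}=\sum_{n\ge1}\frac{\sqrt{n\ell_n}}{n(n+1)},$$
which gives the equivalence. Finally, $\omega(\lambda)/\lambda\le\int_\lambda^\infty\omega(t)t^{-2}dt$ by monotonicity. □

## B Local Extension in the Convergent Case

### Proof overview

Lemma 8 constructs a low-pass filter whose output lies in $\mathcal H$. It reproduces frequencies up to $\lambda$ almost exactly, at cost $e^{C\omega(\lambda)}$. Lemma 9 applies these filters repeatedly to a residual, at geometrically increasing frequencies $\lambda_j$. The residual must be cut off before each application, which shrinks the domain by about $\omega(\lambda_j)/\lambda_j$. These losses are summable when $S(\sigma)<\infty$.

In this appendix we assume $S(\sigma)<\infty$ and $\pi_b=\mathcal N(0,4)$. Appendix C.2 removes the restriction on the bias law. Constants depend only on $\sigma$, $\pi$ and a fixed radius $R$.

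### B.1 A Low-Pass Filter with Values in the RKHS

**Lemma 8** (RKHS filter). *Let $d$ be even. There is $C_1\ge1$ such that, for all large $\lambda$, there is a function $\Gamma_\lambda$ on $\mathbb R^d$ satisfying*
$$|\Gamma_\lambda|\le e^{C_1\omega(\lambda)},\qquad |1-\Gamma_\lambda(\xi)|\le e^{-\lambda}\ \ (|\xi|\le\lambda),\qquad|\Gamma_\lambda(\xi)|\le e^{-|\xi|}\ \ (|\xi|\ge8\lambda).\tag{6}$$
*For every real $u\in C_c^\infty(B_R)$, the function $F$ with $\widehat F=\Gamma_\lambda\widehat u$ lies in $\mathcal H$, and $\|F\|_{\mathcal H}\le e^{C_1\omega(\lambda)}\|u\|_\infty$.*

*Proof.* Write $\omega=\omega(\lambda)$. Let $n$ attain the first minimum in (5), and put $L=2\lambda/\sqrt n$. Then
$$n\le e^\omega,\qquad |c_n|^{-1}\le e^\omega,\qquad L^2\le4\omega,\qquad n/\lambda\ge\lambda/\omega\to\infty.\tag{7}$$

*1. Define the multiplier.* Set $q=h_n\varphi/c_n$, so that
$$\int\sigma q=1,\qquad\widehat q(\tau)=\frac{(-i\tau)^ne^{-\tau^2/2}}{c_n\sqrt{n!}}.$$
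Fix a smooth radial $\eta:\mathbb R^d\to[0,1]$, equal to one on $B_1$ and to zero outside $B_2$. Define Schwartz functions $q_\xi$ on $\mathbb R$, and the multiplier, by
$$\widehat{q_\xi}(\tau)=\eta\Big(\frac{\xi}{L\tau}\Big)\widehat q(\tau),\qquad\Gamma_\lambda(\xi)=\int\sigma(s)q_\xi(s)\,ds.$$

*2. Bound the multiplier.* Put $p=m+1$. By Cauchy–Schwarz and Plancherel,
$$\int(1+|s|)^m|v(s)|\,ds\le C\sum_{j\le p}\|\widehat v^{(j)}\|_{L^2}.$$
By scaling, the $j$-th $\tau$-derivative of $\eta(\xi/(L\tau))$ is at most $C|\tau|^{-j}$ for $j\le p$, uniformly in $\xi$ and $L$. So for $v=q_\xi$ or $v=q-q_\xi$, and $j\le p$,
$$|\widehat v^{(j)}(\tau)|\le C(n/|\tau|+|\tau|)^p\,|\widehat q(\tau)|.$$

Let $t=\tau^2/n$ and $\rho(t)=te^{1-t}\le1$. Since $n!\ge(n/e)^n$, we have $|\widehat q|^2\le c_n^{-2}\rho(t)^n$. If $\widehat v$ is supported where $t\in I$, it follows that
$$\|\widehat v^{(j)}\|_{L^2}^2\le Cc_n^{-2}n^{p+1/2}\int_I(1+t)^{2p}t^{-p-1/2}\rho(t)^n\,dt.$$
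With $\rho^p$ in place of $\rho^n$, the integral over $(0,\infty)$ is finite. For large $\lambda$ we have $n\ge2p$, so (7) gives
$$\int(1+|s|)^m|v(s)|\,ds\le e^{C\omega}\sup_I\rho^{\,n/4}.\tag{8}$$

Taking $v=q_\xi$ and $I=[0,\infty)$ proves the first bound in (6).

If $|\xi|\le\lambda$, then $\widehat q-\widehat{q_\xi}$ is supported where $|\tau|\le\lambda/L$, that is, where $t\le1/4$. As $\rho(1/4)<1$, we obtain $|1-\Gamma_\lambda(\xi)|\le e^{C\omega-cn}\le e^{-\lambda}$ by (7).

If $|\xi|\ge8\lambda$, then $\widehat{q_\xi}$ is supported where $t\ge|\xi|^2/(16\lambda^2)\ge4$. There $\rho(t)\le e^{-t/4}$, so
$$|\Gamma_\lambda(\xi)|\le\exp\big(C\omega-n|\xi|/(32\lambda)\big)\le e^{-|\xi|},$$
again by (7).

*3. Write the filtered function as a mixture of neurons.* Let $\tilde q=(-1)^{d/2}q^{(d)}$, whose Fourier transform is $|\tau|^d\widehat q(\tau)$. Define the real functions
$$g(w,b)=\frac{\eta(w/L)}{(2\pi)^d}\int u(y)\tilde q(w^\top y+b)\,dy,\qquad F(x)=\iint\sigma(w^\top x+b)g(w,b)\,db\,dw.$$
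Here $g$ has compact support in $w$ and Gaussian decay in $b$. Substituting $s=w^\top x+b$ gives $F(x)=\int\sigma G_x$, where $G_x(s)=\int g(w,s-w^\top x)\,dw$. For $\tau\ne0$, the substitution $\xi=-\tau w$ yields
$$\widehat{G_x}(\tau)=\frac{|\tau|^d\widehat q(\tau)}{(2\pi)^d}\iint\eta(w/L)u(y)e^{i\tau w^\top(y-x)}dy\,dw=\frac1{(2\pi)^d}\int\widehat{q_\xi}(\tau)\widehat u(\xi)e^{i\xi^\top x}d\xi.$$
Thus $G_x=(2\pi)^{-d}\int q_\xi\,\widehat u(\xi)e^{i\xi^\top x}d\xi$. The bound (8) is uniform in $\xi$, so Fubini's theorem gives
$$F(x)=(2\pi)^{-d}\int\Gamma_\lambda(\xi)\widehat u(\xi)e^{i\xi^\top x}d\xi.$$

*4. Bound the RKHS norm.* We have $\tilde q=\pm c_n^{-1}\sqrt{(n+d)!/n!}\,h_{n+d}\varphi$. Cramér's inequality $|h_k(s)|\le2e^{s^2/4}$ (Abramowitz & Stegun, 1964, 22.14.17) and (7) give $|\tilde q(s)|\le e^{C\omega}e^{-s^2/4}$.

Only $|w|\le2L$ and $|y|\le R$ contribute to $g$, and then $(w^\top y+b)^2\ge b^2/2-4L^2R^2$. Since $L^2\le4\omega$,
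$$g(w,b)^2\le e^{C\omega}\|u\|_\infty^2\,e^{-b^2/4}\,\mathbf 1_{\{|w|\le2L\}}.$$
For $|w|\le2L$, the density $p_\pi$ of $\pi$ is at least $e^{-C\omega}e^{-b^2/8}$. Taking $\psi=g/p_\pi$ in (1) gives
$$\|F\|^2_{\mathcal H}\le\iint g^2/p_\pi\le e^{C\omega}\|u\|_\infty^2.\qquad\square$$

### B.2 Iteration on Shrinking Neighbourhoods

Write $X_\delta$ for the open $\delta$-neighbourhood of $X$ in $\mathbb R^d$.

**Lemma 9** (Quantitative extension). *There are $C_*$ and $\lambda_*$ with the following property. Let $X$ be compact, let $0<\delta\le1$, and suppose $X_\delta\subset B_R$. Let $f\in C^\infty(X_\delta)$ be real, with $|\partial_i^kf|\le k!\,\delta^{-k}$ for all $k\ge0$ and $i\le d$. If*
$$\lambda\ge\lambda_*\qquad\text{and}\qquad C_*\int_\lambda^\infty\omega(t)t^{-2}dt\le\delta,$$
*then $f\in\mathcal H(X)$ and $\|f\|_{\mathcal H(X)}\le e^{C_*\omega(\lambda)}$.*

*Proof.* If $d$ is odd, add an independent Gaussian weight coordinate, extend $f$ constantly in the new variable, and work on $X\times\{0\}$. The restricted kernel is unchanged. We may therefore assume that $d$ is even.

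*1. Choose scales and cut-offs.* Fix a smooth probability density $\zeta$ supported in $B_1$, and put $C_2=1+4\max_i\|\partial_i\zeta\|_{L^1}$. Let $A=9e\sqrt d$, $\lambda_j=A^j\lambda$ and $\omega_j=\omega(\lambda_j)$. For $j\ge1$, set
$$\varepsilon_j=e^{-2C_1\omega_j},\qquad N_j=\lceil(3C_1+d+1)\omega_{j+1}\rceil,\qquad\delta_j=C_2N_j/\lambda_{j-1}.$$
Using $\omega_{j+1}\le A^4\omega_{j-1}$ and monotonicity,
$$\sum_{j\ge1}\delta_j\le C\sum_{j\ge0}\frac{\omega_j}{\lambda_j}\le C'\int_\lambda^\infty\frac{\omega(t)}{t^2}dt\le\delta$$
if $C_*$ is large enough. In particular $\delta_j\le\delta$, so
$$N_j\le N_j/\delta\le\lambda_{j-1}.\tag{9}$$

Let $s_j=\sum_{l\ge j}\delta_l$ and $U_j=X_{s_j}$. Convolve the indicator of $X_{s_{j+1}+\delta_j/2}$ with $N_j$ copies of $\zeta$, each rescaled to radius $\delta_j/(4N_j)$. The result is a function $\chi_j\in C_c^\infty(U_j)$ with values in $[0,1]$, equal to one on $U_{j+1}$. Placing at most one derivative on each copy gives
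$$|\partial_i^k\chi_j|\le(C_2N_j/\delta_j)^k=\lambda_{j-1}^k\qquad(k\le N_j).\tag{10}$$

*2. Define the iteration.* Starting from $r_1=\varepsilon_1f$, put
$$u_j=\chi_jr_j,\qquad\widehat{F_j}=\Gamma_{\lambda_j}\widehat{u_j},\qquad r_{j+1}=r_j-F_j.$$
We prove by induction that
$$|r_j|\le\varepsilon_j\quad\text{on }U_j.\tag{11}$$
This holds for $j=1$. Assume that it holds up to index $j$. No constant below depends on $j$, $k$ or $\lambda$.

*3. Bound the high frequencies of $u_j$.* For $l\le j$ we have $\|u_l\|_\infty\le\varepsilon_l$, and so $|\widehat{u_l}|\le C\varepsilon_l$. Also $\sum_{l\ge1}e^{-C_1\omega_l}\le\sum_{l\ge1}\lambda_l^{-2}\le1$. Hence (6) gives
$$\sum_{l<j}|\widehat{F_l}(\xi)|\le C\big(\mathbf 1_{\{|\xi|\le8\lambda_{j-1}\}}+e^{-|\xi|}\big).$$
For $k\le N_j$, (9) gives both $|\xi|^ke^{-|\xi|/2}\le\lambda_{j-1}^k$ and $|\partial_i^kf|\le\lambda_{j-1}^k$. Since $r_j=\varepsilon_1f-\sum_{l<j}F_l$, Fourier inversion shows that
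$$|\partial_i^kr_j|\le C\lambda_j^d(8\lambda_{j-1})^k\quad\text{on }U_j.$$
By (10) and the Leibniz rule, $|\partial_i^{N_j}u_j|\le C\lambda_j^d(9\lambda_{j-1})^{N_j}$. Integrating by parts in a coordinate with $|\xi_i|\ge|\xi|/\sqrt d$, and using the value of $A$, we obtain
$$|\widehat{u_j}(\xi)|\le C\lambda_j^de^{-N_j}(\lambda_j/|\xi|)^{N_j}.$$
As $N_j\ge d+1$ and $\lambda_j^2\le e^{\omega_j}$, this gives $\int_{|\xi|>\lambda_j}|\widehat{u_j}|\le Ce^{d\omega_j-N_j}$.

*4. Close the induction.* On $U_{j+1}$ we have $r_{j+1}=u_j-F_j$. Splitting the Fourier integral at $|\xi|=\lambda_j$ gives
$$|r_{j+1}|\le\int|1-\Gamma_{\lambda_j}||\widehat{u_j}|\le C\lambda_j^de^{-\lambda_j}+Ce^{(C_1+d)\omega_j-N_j}.$$
The first term is $o(\varepsilon_{j+1})$ as $\lambda_j\to\infty$, because $\omega(A\lambda_j)=o(\lambda_j)$. The second is at most $Ce^{-\omega_{j+1}}\varepsilon_{j+1}$. For large enough $\lambda_*$, their sum is at most $\varepsilon_{j+1}$ for every $j$. This proves (11).

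*5. Sum the corrections.* Lemma 8 gives $\sum_j\|F_j\|_{\mathcal H}\le\sum_je^{-C_1\omega_j}\le1$. The series $\sum_jF_j$ therefore converges in $\mathcal H$, and hence pointwise. By (11), its sum equals $\varepsilon_1f$ on $X$. Thus $\|f\|_{\mathcal H(X)}\le\varepsilon_1^{-1}\le e^{2C_1A^2\omega(\lambda)}$. □

## C Unique Continuation and Proof of the Dichotomy

### Proof overview

We show that, after mollification, both RKHS functions and neurons are approximated by polynomials at a rate governed by $\omega$. When $S(\sigma)=\infty$, this rate is fast enough for the following result to apply along every line. In this appendix the Gaussian law $\pi$ is again arbitrary.

**Beurling's theorem** (Beurling, 1989; see Borichev et al., 2003, Section 6.1). *Let $1\ge e_N\downarrow0$ with $\sum_NN^{-2}\log(1/e_N)=\infty$. Suppose that $f\in C[-1,1]$ is within uniform distance $e_N$ of a polynomial of degree at most $N$, for every $N$. If $f$ vanishes on a set of positive measure, then $f=0$.*

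### C.1 Polynomial Approximation

**Lemma 10** (Approximation of mollified mixtures). *Let $G=F-g$, where $F\in\mathcal H$ and $g$ is a finite linear combination of neurons. Let $\zeta\in C_c^\infty(B_1)$ and $R\ge1$. There are $c,C>0$ such that, for all large $\lambda$, some polynomial of degree at most $C\lambda$ approximates $G*\zeta$ uniformly on $B_R$ to within $Ce^{-c\min(\omega(\lambda),\lambda)}$.*

*Proof.* Neurons with zero weight are constants and can be added to the polynomial. We may thus write $G=\int\sigma_\theta\,d\mu$, where $\mu$ is $\psi\pi$ plus finitely many atoms with non-zero weights.

Put $n=n(\lambda)$ and $\Omega=\lambda^2/n$. For large $\lambda$ we have $n\le\lambda^2$ and, by Lemma 7, $\ell_n\ge\Omega\ge\omega(\lambda)/4$. For a small constant $\kappa\in(0,1)$, let
$$L=\sqrt{\kappa\Omega},\qquad E=\{\theta:|\theta|\le L,\ |w|\ge e^{-\kappa\Omega}\}.$$

*1. Discard the parameters outside $E$.* For large $\lambda$ all the atoms lie in $E$, and $\pi(E^c)\le Ce^{-c\kappa\Omega}$. By Hölder's inequality, the contribution of $E^c$ at $x\in B_{R+1}$ is at most
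$$\|\psi\|_{L^2(\pi)}\Big(\int\sigma_\theta(x)^4d\pi\Big)^{1/4}\pi(E^c)^{1/4}\le Ce^{-c\kappa\Omega}.$$

*2. Discard the Hermite tail.* Write $\sigma=P+r$ with $P=\sum_{k<n}c_kh_k$. Since $h_k'=\sqrt k\,h_{k-1}$, we have $r=v^{(4)}$ in the sense of distributions, where
$$v=\sum_{k\ge n}c_k\sqrt{k!/(k+4)!}\;h_{k+4}.$$
For $k\ge n$ we have $|c_k|\le ke^{-\Omega}$, so $\|v\|_{L^2(\gamma)}\le Ce^{-\Omega}$.

Let $\theta\in E$ and $x\in B_R$. Integrate by parts four times in the direction of $w$, and then use $s=w^\top y+b$ as the coordinate in that direction. This gives
$$\Big|\int r(w^\top y+b)\zeta(x-y)\,dy\Big|\le\frac C{|w|^5}\int_{|s|\le(R+2)L}|v(s)|\,ds\le Ce^{5\kappa\Omega+(R+2)^2\kappa\Omega-\Omega}.$$
Fix $\kappa$ so that the last expression is at most $Ce^{-\Omega/2}$. Since $\mu$ has finite total variation, a bound of the same form holds after integration over $E$.

*3. Reduce the degree.* What remains is the polynomial
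$$\Pi(z)=\int_E\int P(w^\top(z-y)+b)\zeta(y)\,dy\,d\mu(\theta).$$
Cauchy's estimate for the generating function $e^{st-t^2/2}$ on $|t|=\sqrt k$ gives $|h_k(s)|\le2k^{1/4}e^{\sqrt k|s|}$ for $k\ge1$ and $s\in\mathbb C$. As $\sqrt nL\le\lambda$ and $n\le\lambda^2$, we obtain $|\Pi(z)|\le e^{C\lambda}$ for complex $|z|\le2R$.

The homogeneous part of $\Pi$ of degree $k$ is therefore at most $2^{-k}e^{C\lambda}$ on $B_R$. Truncating at a sufficiently large multiple of $\lambda$ changes $\Pi$ by at most $e^{-\lambda}$ there. □

### C.2 Proofs of Theorem 1 and Corollary 2

*Proof of Theorem 1(b).* We first check that $\int_1^\infty\min(\omega(t),t)t^{-2}dt=\infty$. If $\omega(t)<t$ for all large $t$, this follows from Lemma 7. Otherwise there are arbitrarily large $\lambda$ with $\omega(\lambda)\ge\lambda$, and each corresponding interval $[\lambda,2\lambda]$ contributes at least $1/2$.

Suppose that $G=F-g$ vanishes on a non-empty open set. If $\zeta$ is a mollifier with small enough support, then $G*\zeta$ vanishes on a ball. Restrict $G*\zeta$ to any segment through the centre of that ball. By Lemma 10, a small multiple of this restriction satisfies the hypotheses of Beurling's theorem with
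$$e_N=\exp\big(-c\min(\omega(N/C),N/C)\big).$$
So it vanishes on the whole segment. Thus $G*\zeta=0$ on $\mathbb R^d$. Since $G$ is continuous, shrinking the mollifier gives $G=0$. □

*Proof of Theorem 1(a).* If $f$ is real-analytic near $X$, then a non-zero multiple of $f$ satisfies the derivative bounds of Lemma 9 for some $\delta$. By Lemma 7, a suitable $\lambda$ exists. This proves (a) when $\pi_b=\mathcal N(0,4)$.

Now let $\pi_b=\mathcal N(\bar b,\beta^2)$ and put
$$\tilde\sigma(t)=\sigma(\bar b+\beta t/2).\tag{12}$$
The kernel $K$ is the NNGP kernel of $\tilde\sigma$ with Gaussian weights and bias law $\mathcal N(0,4)$. It therefore suffices to show that $S(\tilde\sigma)<\infty$.

Consider the kernel $K_0$ of $\sigma$ with bias law $\mathcal N(0,4)$. By the case already proved, its RKHS contains a non-zero function that vanishes on a ball. But $K_0$ is also an NNGP kernel of $\tilde\sigma$, for another Gaussian parameter law. Part (b) then rules out $S(\tilde\sigma)=\infty$. □

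*Proof of Corollary 2.* Polynomial activations are covered by the theorem quoted in Section 2.2. If $S(\sigma)<\infty$, apply Theorem 1(a) to the neuron. If $S(\sigma)=\infty$ and some $F\in\mathcal H$ equals the neuron on $X$, then by Theorem 1(b) it equals the neuron everywhere. This contradicts the global obstruction. □

## D Standard Activations

### Proof overview

A pole forces some Hermite coefficient of degree comparable to $n$ to be at least $e^{-C\sqrt n}$. For the entire activations in Proposition 3, an explicit generating function gives geometric decay. Proposition 4 follows from extra regularity of the mixtures (1) in its two settings.

### D.1 Proof of Proposition 3

*1. Pole type.* Let $t_0$ be the pole of $\sigma^{(j)}$, and put $I(\tau)=\mathbb E[\sigma^{(j)}(Z)e^{i\tau Z}]$. Moving the contour to $\operatorname{Im}t=a'$ gives
$$I(\tau)=P(\tau)e^{i\tau t_0}+O(e^{-a'\tau})\qquad(\tau\to+\infty),$$
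where $P$ is a non-zero polynomial. Hence $|I(\tau)|\ge e^{-a'\tau}$ for large $\tau$.

The Hermite coefficients of $\sigma^{(j)}$ are $c_k'=\sqrt{(k+j)!/k!}\,c_{k+j}$. If $Y$ is Poisson with mean $\tau^2$, then
$$I(\tau)=\sum_ki^kc_k'\,\mathbb P(Y=k)^{1/2}.$$
By Cauchy–Schwarz and the Poisson tail bound, the terms with $k\notin[\tau^2/2,2\tau^2]$ contribute $O(e^{-c\tau^2})$. So some $k$ in this interval has $|c'_k|\ge e^{-C\tau}$. Taking $\tau=\sqrt{2n}$ gives $\ell_n\le C\sqrt n$.

*2. The entire examples.* We have $\sum_kc_kz^k/\sqrt{k!}=\mathbb E\,\sigma(Z+z)$ for real $z$. Let $\Phi$ be the normal distribution function. For GELU $t\Phi(t)$, erf, $\cos t$ and $e^{-t^2}$, the right-hand side is respectively
$$z\Phi(z/\sqrt2)+\varphi(z/\sqrt2)/\sqrt2,\qquad\operatorname{erf}(z/\sqrt3),\qquad e^{-1/2}\cos z,\qquad e^{-z^2/3}/\sqrt3.$$
Each is $O(e^{2|z|^2/5})$ on $\mathbb C$. Cauchy's estimate on $|z|^2=5k/4$ gives $|c_k|\le Ck^{1/4}(4/5)^{k/2}$. Hence $\ell_n\ge cn$ for large $n$, and $S(\sigma)$ diverges by comparison with the harmonic series. □

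### D.2 Proof of Proposition 4

(i) For ReLU and $k\ge2$, two integrations by parts give $c_k=\mathrm{He}_{k-2}(0)\varphi(0)/\sqrt{k!}$. Thus $|c_k|\asymp k^{-5/4}$ for even $k$, and $\ell_n=O(\log n)$. At each $x$, the set $\{\theta:w^\top x+b=0\}$ is $\pi$-null. Dominated convergence therefore shows that every function (1) is differentiable everywhere. The neuron is not differentiable at its kink.

(ii) Suppose $|b|\le B$ on $\operatorname{supp}\pi_b$, and choose $\alpha\in(0,\pi/2)$ with $(1+B)\tan\alpha\le\pi/4$. Let $z=ts+b$ with $s$ real and $|\arg t|<\alpha$. If $|\operatorname{Re}z|\ge1$, then $|\tanh z|\le\coth1$. Otherwise $|s|\operatorname{Re}t\le1+B$, so $|\operatorname{Im}z|\le\pi/4$ and $|\tanh z|\le1$.

Hence, for $F\in\mathcal H$ and $x\in\mathbb R^d$, the function $t\mapsto F(tx)-\tanh(tw_0^\top x+b_0)$ extends holomorphically to the sector $|\arg t|<\alpha$. If $F$ equals the neuron near the origin, this function vanishes for small positive $t$, and therefore at $t=1$. As $x$ was arbitrary, this contradicts the global obstruction. □

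## E Cost and Sparse Approximation

### Proof overview

For activations of pole type, $\omega(\lambda)=O(\lambda^{2/3})$, and Lemma 9 becomes (4). The lower bound in Theorem 5 compares high derivatives of a neuron with those of RKHS functions. For Theorem 6, (4) places all neurons with $|\theta|\le L$ close to a space of dimension $O(L^{3d})$, and a maximal-volume argument selects neurons that approximately span the rest.

### E.1 Proof of Theorem 5

*1. Upper bounds.* The substitution (12) preserves pole type, so for (4) we may assume $\pi_b=\mathcal N(0,4)$. Proposition 3 and the choice $n=\lceil\lambda^{4/3}\rceil$ in (5) give $\omega(\lambda)\le C\lambda^{2/3}$.

If $|f|\le1$ on $X^\delta$, Cauchy's estimate gives $|\partial_i^kf|\le k!(\delta/2)^{-k}$ on $X_{\delta/2}$. Lemma 9 then applies with $\lambda=C\delta^{-3}$, which proves (4). For a neuron, apply (4) with $\delta=\min(1,a/(2|w|))$.

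*2. Find a large derivative of the activation.* Let $k\ge1$. By Proposition 3, some $n\ge2k^2$ has $|c_n|\ge e^{-Ck}$. Hence
$$\|\sigma^{(k)}\|_{L^2(\gamma)}\ge\sqrt{n!/(n-k)!}\,|c_n|\ge(ck)^k.$$
Cauchy's estimate in the strip gives $|\sigma^{(k)}(t)|\le(Ck)^k(1+|t|)^m$. So for a large constant $C_3$, the region $|t|>C_3\sqrt k$ contributes at most $(ck)^k/2$ to this norm. There is therefore a point $t_k$ with $|t_k|\le C_3\sqrt k$ and $|\sigma^{(k)}(t_k)|\ge(ck)^k/2$.

*3. Compare with RKHS derivatives.* Let $k=\lfloor\epsilon|w|^2\rfloor$ and $x=x_0+t_kw/|w|^2$. For a small fixed $\epsilon$, the point $x$ is interior to $X$. Suppose that $F\in\mathcal H$ equals $\sigma_\theta$ on $X$. Differentiate (1) $k$ times in the direction $\nu=w/|w|$. Cauchy–Schwarz and the Gaussian moment bound give
$$\tfrac12|w|^k(ck)^k\le|\partial_\nu^kF(x)|\le(Ck)^kk^{k/2}\|F\|_{\mathcal H}.$$
Thus $\|F\|_{\mathcal H}\ge\frac12\big(c/(C\sqrt\epsilon)\big)^k\ge\frac12e^k$, once $\epsilon$ is small enough. This proves the lower bound. □

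### E.2 Proof of Theorem 6

*1. Approximate neurons by polynomials in RKHS norm.* Let $L$ be large, $E=\{|\theta|\le L\}$ and $\delta=a/(8L)$. For $\theta\in E$ and $z\in X^\delta$, the value $w^\top z+b$ lies in the rectangle $|\operatorname{Re}s|\le T/2$, $|\operatorname{Im}s|\le a/8$, where $T=CL$.

This rectangle lies inside the ellipse with foci $\pm T$ and semi-minor axis $a/4$. The activation is holomorphic, and of size $O(L^m)$, on and inside the confocal ellipse with semi-minor axis $a/2$. The Bernstein parameters of these ellipses have ratio at least $e^{c/L}$. So the Chebyshev truncation $P$ of $\sigma$ of degree $D$ on $[-T,T]$ has error at most $CL^{m+1}e^{-cD/L}$ on the rectangle.

Write $P_\theta(x)=P(w^\top x+b)$, and take $D=\lceil C_4L^3\rceil$ with $C_4$ large. By (4),
$$\|\sigma_\theta-P_\theta\|_{\mathcal H(X)}\le e^{-L^2}\qquad(\theta\in E).$$

*2. Select the neurons.* The polynomials $P_\theta$, $\theta\in E$, span a space of dimension $M_0\le CL^{3d}$. Choose $\theta_1,\dots,\theta_{M_0}\in E$ to maximise the absolute determinant of $(P_{\theta_i})$ in a fixed basis of this space. By Cramer's rule, $P_\theta=\sum_ia_i(\theta)P_{\theta_i}$ with continuous coefficients satisfying $|a_i|\le1$. Hence
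$$\Big\|\sigma_\theta-\sum_ia_i(\theta)\sigma_{\theta_i}\Big\|_{\mathcal H(X)}\le(M_0+1)e^{-L^2}\qquad(\theta\in E).\tag{13}$$

*3. Approximate the kernel sections.* For $x\in X$, we have $K(x,\cdot)=\int\sigma_\theta(x)\sigma_\theta\,d\pi$. By (1), the part over $E^c$ has norm at most
$$\Big(\int_{E^c}\sigma_\theta(x)^2d\pi\Big)^{1/2}\le Ce^{-cL^2}.$$
The part over $E$ is a Bochner integral in $\mathcal H(X)$, since (4) makes $\theta\mapsto\sigma_\theta$ continuous into this space. Applying (13) under the integral and using (2) gives $\sup_XV\le Ce^{-cL^2}$. Taking $L$ to be a small multiple of $M^{1/(3d)}$ proves (i).

*4. Bound every inducing construction from below.* Choose a cube inside $X$ and let $k=\lceil M^{1/d}\rceil$. The real trigonometric polynomials with this period cube and degree at most $k$ in each variable form a space of dimension $(2k+1)^d>M$. Bounding each Fourier coefficient by $\sup_X|f|$, every such $f$ satisfies
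$$\sup_{X^\delta}|f|\le(2k+1)^de^{Ck\delta}\sup_X|f|.$$
With $\delta=k^{-1/3}$, (4) gives $\|f\|_{\mathcal H(X)}\le e^{Ck^{2/3}}\sup_X|f|$.

Given any $M$ cross-covariances, choose a non-zero $f$ in this space that is orthogonal to all of them in $\mathcal H(X)$. The reproducing property and (2) give $|f(x)|\le\|f\|_{\mathcal H(X)}\sqrt{V(x)}$. Therefore $\sup_XV\ge e^{-2Ck^{2/3}}$, which proves (ii). □
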